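# On the Optimal Path of Performative Risk Minimization for Binary Random Variables: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster whose predictions change future outcomes may find it optimal to remain biased forever. Tsoy et al. (2025) quantified this effect for binary outcomes and a linear response by computing the infinite-horizon path of performative risk minimization (PRM). They treat slow and rapid deployment separately, using Lagrange multipliers and the eigenvectors of a linear system. We give one elementary proof for both cases. After the loss is written in terms of a product of two variables, the dynamics and the first-order condition become mirror images of each other. Adding, subtracting and multiplying the two equations then yields the optimal path. No assumption is added. A separate short argument shows that one of the original assumptions is redundant.

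## 1 Introduction

A published forecast of congestion or of a drug's efficacy can change the quantity being forecast. Perdomo et al. (2020) formalized this feedback as *performative prediction*, in which a model is scored on the distribution that its own deployment produces. When the distribution has memory, each prediction affects all later losses.

Tsoy et al. (2025) determined the long-run outcome in a model with binary outcomes. Their main result consists of their Theorem 5.1 (slow deployment) and its counterpart, Theorem 5.2 (rapid deployment). It states that an optimal path which avoids extreme predictions equals a constant plus a geometric sequence, with explicit coefficients. Their conclusions about long-term bias and mean shift rest on these formulas.

**Contributions.** We prove both theorems by a single argument. We reduce the problem to two sequences $U_t,V_t\to0$ that satisfy

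$$
V_t+V_{t+1}=r_+(U_t-U_{t+1}),\qquad V_t-V_{t+1}=r_-(U_t+U_{t+1}).
$$

The product of these equations says that $V_t^2-r_+r_-U_t^2$ is constant, hence zero. A sign check gives $V_t=\sqrt{r_+r_-}\,U_t$, and this is the optimal prediction rule. The proof has no multipliers, value function, characteristic equation or eigenvectors, and it invokes no external theorem. It is given in full in Appendix B.

## 2 Related Work

**Performative Prediction.** Brown et al. (2022) extended the framework of Perdomo et al. (2020) to environments with memory, and Kehrenberg et al. (2026) survey the area. The closest work is Tsoy et al. (2025), to whom the model and both theorems are due. We know of no other proof of these theorems.

In each deployment case, they write the infinite-horizon KKT conditions and eliminate the multipliers to get a two-dimensional recurrence. They then compute its eigenvalues, discard the explosive one and find the remaining eigenvector. The elimination divides by $\beta$ in the slow case and by $\alpha+\beta$ in the rapid case. Our proof also starts from a first-order condition and uses boundedness, but it needs none of these computations or divisions.

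**Linear-Quadratic Control.** The textbook alternatives are to factor the Euler equation through its characteristic roots (Sargent, 1987), or to solve a Riccati equation and complete the square (Willems, 1971). Both require finding roots, selecting one and converting it to the stated formulas. Here the second route also needs an argument linking the unconstrained problem, whose cost is indefinite, to the constrained one. In contrast, we work directly with the given optimal path.

**Origins of the Tools.** Perturbing two consecutive actions is the usual way to derive an Euler equation (see Stokey et al., 1989, Section 4.5). Rescaling by $\gamma^{t/2}$ is the usual way to remove discounting. Conserved quantities of discrete Euler equations were studied by Logan (1973). Passing to sums and differences mirrors the even/odd decomposition of a symmetric electrical network (Campbell, 1922; Bartlett, 1927), where $\sqrt{r_+r_-}$ would be the characteristic impedance. Our contribution is the change of variables that puts both PRM problems in this form, and the resulting proof.

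## 3 Model

This section recalls the perfect information model of Tsoy et al. (2025) and introduces our variables.

### 3.1 Instance of Performative Problem

**Distribution and Response.** At time $t\ge0$, the outcome $z\in\{-1/2,1/2\}$ has mean $p_t$, and the model provider deploys $\theta_t\in[-1/2,1/2]$. Fix $\alpha\in(-1,1)$, $\lambda\in[0,1)$ and $p_0,\pi\in[-1/2,1/2]$. The mean evolves by

$$
p_{t+1}=\alpha\theta_t+\beta p_t+c,\qquad \beta:=(1-|\alpha|)\lambda,\qquad c:=(1-|\alpha|-\beta)\pi. \tag{1}
$$

Thus $0\le\beta<1$, and $|p_t|\le1/2$ for all $t$ by induction.

**Test Distribution.** The prediction $\theta_t$ is scored on outcomes with mean $p^{\rm test}_t$. This mean is $p_{t+1}$ under *slow deployment* and $p_t$ under *rapid deployment*.

**Loss.** Since $z^2=1/4$, the expected squared error is $1/4+\theta_t^2-2\theta_tp_t^{\rm test}$. For a discount factor $\gamma\in(0,1)$, a *PRM path* $(\theta_t^*)$ is a minimizer of

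$$
\sum_{t=0}^\infty\gamma^t\left(\tfrac14-\theta_tv_t\right),\qquad v_t:=2p_t^{\rm test}-\theta_t. \tag{2}
$$

We write $p_t^*$ for its means. The dynamics are known and deterministic, so it suffices to consider deterministic sequences. We call a path *interior* if $|\theta_t|<1/2$ for every $t$. No uniform distance from the boundary is required.

### 3.2 A Common Form for Both Cases

Set

$$
(a,b):=\begin{cases}(1-2\alpha,\ \beta)&\text{slow deployment},\\ (1,\ 2\alpha+\beta)&\text{rapid deployment}.\end{cases}
$$

By (1), the difference $p^{\rm test}_{t+1}-\beta p^{\rm test}_t$ is $\alpha\theta_{t+1}+c$ in the slow case and $\alpha\theta_t+c$ in the rapid case. So, in both cases, every path satisfies

$$
v_{t+1}-\beta v_t=b\theta_t-a\theta_{t+1}+2c. \tag{3}
$$

## 4 Infinite Horizon Model

We now state the two theorems. As in the original, the formulas presuppose that their denominator $\Delta$ is nonzero. Appendix A.2 describes what happens when it vanishes.

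### 4.1 Slow Deployment

**Theorem 4.1** (Tsoy et al., 2025, Theorem 5.1; proof in Appendix B). *Under slow deployment with $1-2\alpha\ge\sqrt\gamma\beta$, every interior PRM path satisfies*

$$
\theta_t^*=\theta^*_\infty+\frac{2\beta}{1-2\alpha+\xi}(p_0-p^*_\infty)\,\omega^t,\qquad p_t^*=p^*_\infty+(p_0-p^*_\infty)\,\omega^t,
$$

*where*

$$
\xi:=\sqrt{1-\frac{4\alpha(1-\alpha)}{1-\gamma\beta^2}},\qquad \omega:=\beta+\frac{2\alpha\beta}{1-2\alpha+\xi},
$$

$$
\theta^*_\infty:=\frac{(1-\gamma\beta)c}{\Delta},\qquad p^*_\infty:=\frac{(1-\alpha-\gamma\beta)c}{\Delta},
$$

$$
\Delta:=1-2\alpha-\beta+\alpha\beta-\gamma\beta(1-\alpha-\beta).
$$

The original statement divides by $p_0-p_\infty^*$. The form above also covers $p_0=p_\infty^*$.

### 4.2 Rapid Deployment

**Theorem 4.2** (Tsoy et al., 2025, Theorem 5.2; proof in Appendix B). *Under rapid deployment, every interior PRM path satisfies*

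$$
\theta_t^*=\theta^*_\infty+\frac{2}{1+\chi}(p_0-p^*_\infty)\,\kappa^t,\qquad p_t^*=p^*_\infty+(p_0-p^*_\infty)\,\kappa^t,
$$

*where*

$$
\chi:=\sqrt{1-\frac{4\gamma\alpha(\alpha+\beta)}{1-\gamma\beta^2}},\qquad \kappa:=\beta+\frac{2\alpha}{1+\chi},
$$

$$
\theta^*_\infty:=\frac{(1-\gamma\beta)c}{\Delta},\qquad p^*_\infty:=\frac{(1-\gamma(\alpha+\beta))c}{\Delta},
$$

$$
\Delta:=1-\alpha-\beta-\gamma\bigl(\alpha+\beta-\beta(2\alpha+\beta)\bigr).
$$

**Comparison of the Two Cases.** The square roots $\xi$ and $\chi$ are the slow and rapid values of one expression,

$$
\sigma:=\sqrt{\frac{a^2-\gamma b^2}{1-\gamma\beta^2}}.
$$

We take the principal root, and the proof does not assume that it is real. Both theorems follow from the single rule

$$
2\,(p_t^{\rm test}-p_\infty^*)=(1+\sigma)(\theta_t^*-\theta_\infty^*). \tag{4}
$$

## 5 Discussion and Future Work

Rule (4) gives the square root a direct meaning. The bias $\theta_t^*-p_t^{\rm test}$ differs from its stationary value by $\frac{1-\sigma}{2}(\theta_t^*-\theta_\infty^*)$. So PRM exaggerates deviations of the mean from $p_\infty^*$ when $\sigma<1$, and understates them when $\sigma>1$.

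**Limitations and Future Work.** Like the original theorems, our results concern interior paths. If a prediction reaches $\pm1/2$, the first-order equation can fail, and the conserved quantity may jump. Tracking these jumps might help to describe the strongly performative regime.

---

# Supplementary Material

- Appendix A states two complements, which the main proof does not use.
- Appendix B proves Theorems 4.1 and 4.2.
- Appendix C proves the complements.

## A Additional Results

### A.1 The Side Condition

**Proposition A.1** (Proof in Appendix C.1). *If an interior PRM path exists, then $a\ge\sqrt\gamma\,|b|$.*

Hence the assumption $1-2\alpha\ge\sqrt\gamma\beta$ can be deleted from Theorem 4.1, and $\chi$ is real whenever Theorem 4.2 applies.

### A.2 Vanishing Denominator

**Proposition A.2** (Proof in Appendix C.2). *Suppose that $\Delta=0$ and an interior PRM path exists. Then $\pi=0$. In the slow case with $(\alpha,\beta)=(1/2,0)$, every path is optimal. In all other cases, the theorems hold with $\theta_\infty^*=p_\infty^*=0$.*

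## B Proof of Theorems 4.1 and 4.2

Fix an interior PRM path and drop the stars. In both theorems, $a\ge0$.

**Step 1: Perturb two predictions.** Add $\varepsilon$ to $\theta_t$ and $-\beta\varepsilon$ to $\theta_{t+1}$. This is feasible for small $|\varepsilon|$. By (1), $p_{t+1}$ moves by $\alpha\varepsilon$ and no other mean moves. So $v_t$ moves by $-a\varepsilon$, $v_{t+1}$ moves by $b\varepsilon$, and only two terms of (2) change. The derivative of $\theta_tv_t+\gamma\theta_{t+1}v_{t+1}$ at $\varepsilon=0$ must vanish, which gives

$$
v_t-\gamma\beta v_{t+1}=a\theta_t-\gamma b\theta_{t+1}. \tag{5}
$$

**Step 2: Center and rescale.** Let $\mu:=(1-\gamma\beta+a-\gamma b)/2$. This equals $1-\alpha-\gamma\beta$ in the slow case and $1-\gamma(\alpha+\beta)$ in the rapid case. The constants in both theorems are then

$$
\theta_\infty=\frac{(1-\gamma\beta)c}{\Delta},\qquad p_\infty=\frac{\mu c}{\Delta},\qquad \Delta=(1-\beta)\mu-\alpha(1-\gamma\beta).
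$$

With $v_\infty:=2p_\infty-\theta_\infty$, we get $(1-\beta)p_\infty=\alpha\theta_\infty+c$ and $(1-\gamma\beta)v_\infty=(a-\gamma b)\theta_\infty$. So these constants solve (1), hence (3), and also (5). Define

$$
g:=\sqrt\gamma,\qquad U_t:=g^t(\theta_t-\theta_\infty),\qquad V_t:=g^t(v_t-v_\infty).
$$

Since $\theta_t$ and $v_t$ are bounded, $U_t,V_t\to0$. Equations (5) and (3) become

$$
V_t-g\beta V_{t+1}=aU_t-gbU_{t+1},\qquad V_{t+1}-g\beta V_t=gbU_t-aU_{t+1}.
$$

**Step 3: Add, subtract and multiply.** The sum and the difference of the last two equations are

$$
V_t+V_{t+1}=r_+(U_t-U_{t+1}),\qquad V_t-V_{t+1}=r_-(U_t+U_{t+1}), \tag{6}
$$

where $r_\pm:=(a\pm gb)/(1\mp g\beta)$. Since $r_+r_-=\sigma^2$, their product is

$$
V_t^2-V_{t+1}^2=\sigma^2(U_t^2-U_{t+1}^2).
$$

So $V_t^2-\sigma^2U_t^2$ is constant. It tends to zero, and therefore $V_t^2=\sigma^2U_t^2$ for all $t$.

If $\sigma^2\le0$, both sides must vanish, so $V_t=0=\sigma U_t$. If $\sigma^2>0$, then $a>g|b|$, so $r_\pm>0$. In this case, (6) gives

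$$
\begin{aligned}
2(U_tV_t-U_{t+1}V_{t+1})&=(U_t-U_{t+1})(V_t+V_{t+1})+(U_t+U_{t+1})(V_t-V_{t+1})\\
&=r_+(U_t-U_{t+1})^2+r_-(U_t+U_{t+1})^2\ \ge\ 0.
\end{aligned}
$$

Thus $U_tV_t$ is nonincreasing with limit zero, so $U_tV_t\ge0$. Again $V_t=\sigma U_t$. By the definition of $v_t$, this is rule (4).

**Step 4: Read off the path.** Write $u_t:=\theta_t-\theta_\infty$ and $x_t:=p_t-p_\infty$, so that $x_{t+1}=\alpha u_t+\beta x_t$. The left side of (4) is $2x_{t+1}$ in the slow case and $2x_t$ in the rapid case. Hence

$$
(1-2\alpha+\xi)\,u_t=2\beta x_t\quad\text{(slow)},\qquad (1+\chi)\,u_t=2x_t\quad\text{(rapid)}.
$$

The coefficient $a+\sigma$ of $u_t$ is nonzero. Otherwise $a=\sigma=0$, which forces the slow case with $(\alpha,\beta)=(1/2,0)$, and then $\Delta=0$. Solving for $u_t$ gives $x_{t+1}=\omega x_t$ in the slow case and $x_{t+1}=\kappa x_t$ in the rapid case. Since $x_0=p_0-p_\infty$, both theorems follow. ∎

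## C Proofs of Additional Results

### C.1 Proof of Proposition A.1

Fix $N\ge1$ and $h\in\{-\sqrt\gamma,\sqrt\gamma\}$. Let $\varepsilon_t:=\varepsilon h^{-t}$ for $0\le t<N$, and $\varepsilon_t:=0$ for all other integers $t$. Apply the perturbation of Step 1 at each time $t$, with size $\varepsilon_t$. Only finitely many predictions change, so this is feasible for small $|\varepsilon|$.

The prediction $\theta_t$ moves by $\varepsilon_t-\beta\varepsilon_{t-1}$, and $v_t$ moves by $-(a\varepsilon_t-b\varepsilon_{t-1})$. The loss (2) is therefore a quadratic polynomial in $\varepsilon$, with second-order term

$$
\sum_{t=0}^N\gamma^t(\varepsilon_t-\beta\varepsilon_{t-1})(a\varepsilon_t-b\varepsilon_{t-1})=\varepsilon^2\bigl[a+(N-1)(1-h\beta)(a-hb)+\gamma\beta b\bigr].
$$

By optimality, the bracket is nonnegative for every $N$. Since $1-h\beta>0$, we get $a\ge hb$ for both signs of $h$. ∎

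### C.2 Proof of Proposition A.2

Equation (5) was derived without using $\Delta\ne0$. Let $(\theta,p)$ be a limit point of the bounded averages $\frac1N\sum_{t<N}(\theta_t,p_t)$. Averaging (1) and (5) gives

$$
(1-\beta)p=\alpha\theta+c,\qquad (1-\gamma\beta)p=\mu\theta.
$$

Eliminating $p$ yields $(1-\gamma\beta)c=\Delta\theta=0$. Since $c=(1-|\alpha|)(1-\lambda)\pi$, we get $\pi=0$.

Now $\theta_\infty=p_\infty=0$ solves (1) and (5), and $a\ge0$ by Proposition A.1. With this constant solution, the rest of Appendix B applies unchanged unless $a+\sigma=0$. That happens only in the slow case with $(\alpha,\beta)=(1/2,0)$. There $v_t=2c=0$ on every path, so all paths have the same loss. ∎
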